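# BiLO for Unknown Functions: Optimal Recovery and Failure in the 1D Poisson Inverse Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel local operator learning (BiLO) solves PDE inverse problems without an adjoint equation. Its gradient error bound concerns finitely many parameters, while unknown functions are handled through a pointwise auxiliary variable. We study how far this extension can be justified for the diffusion coefficient $D$ of the 1D Poisson equation, with a gradient penalty of weight $\lambda$. We work in the continuum setting: the lower level is solved exactly, the data cover the interval, and $D$ is not restricted to a finite network.

We give an explicit analytic example with noise-free data in which, for every $M$ and all sufficiently small $\lambda>0$, BiLO has no stationary point with $1/M\le D\le M$. Minimizers of the same objective converge to the ground truth.

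For ground truths near 1 and states whose critical points are interior and nondegenerate, we prove a dichotomy. With one critical point, BiLO has stationary points that attain the minimax orders for $W^{1,\infty}$ and $W^{2,\infty}$ coefficients under bounded noise. With two or more, and exact data, a generic $C^4$ ground truth stays a fixed positive distance from every stationary point, for every $\lambda>0$.

## 1. Introduction

Recovering a spatially varying coefficient from observations of a PDE solution is a basic problem in imaging and subsurface flow. The standard approach minimizes a data misfit plus a penalty and obtains the gradient from an adjoint equation. Zhang, Miles, Xie and Lowengrub [1] proposed BiLO, which instead obtains it from a network trained to make both the PDE residual and its parameter derivative vanish.

For parameters in $\mathbb R^m$, they prove under stability assumptions that lower-level residuals of size $\epsilon$ cause a gradient error $O(\epsilon)$. For an unknown function, they feed its pointwise value to the network as an auxiliary variable. Four of their seven experiments use this construction, but their theorems do not cover it. We ask whether it recovers the coefficient in their 1D Poisson test problem. The answer depends on the number of critical points of the state.

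### 1.1 Related work

**BiLO theory.** Besides the gradient bound in [1], the Bayesian sequel [2] proves $O(\epsilon)$ bounds for the gradient and the posterior, again for finite-dimensional parameters. We know of no earlier published analysis of the stationary points of the auxiliary-variable scheme.

**Mismatched adjoints.** As we show below, that scheme replaces the adjoint by a multiplication operator. Such mismatches are known to shift fixed points and to destroy convergence in linear problems [3, 4]. Lorenz and Schneppe [4] assume that a fixed point exists and bound its displacement using the strong convexity of the regularizer. That bound degenerates as the regularization vanishes, which is the regime studied here. Lavrentiev regularization [5] also omits the adjoint, but its theory assumes a monotone forward map.

**Coefficient identification.** The 1D coefficient is identifiable even for sign-changing sources, by Bachmayr and Nguyen [6]. The flux formulas we use are classical and appear there. Convergence of nonlinear Tikhonov regularization is also classical [7]. Our examples therefore expose a failure of the method on an identifiable problem.

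**Turning points.** Our stationarity equation is singularly perturbed, and the critical points of the state are its turning points. Solvability phenomena at turning points are familiar for linear second-order equations [8]. Here the equation is nonlinear and of third order, and the unknown is assumed only to be bounded above and below. For the positive result we borrow the rescaling and Liouville argument of Gidas and Spruck [9].

### Main Contributions

All results concern the continuum scheme of Section 2.

- We construct an example in which BiLO has no stationary point in any prescribed range $1/M\le D\le M$ once $\lambda$ is small. The ground truth is analytic and arbitrarily close to 1, and the data are exact. Hence the $O(\epsilon)$ gradient bound does not extend to the auxiliary-variable scheme.
- We identify the obstruction: certain critical points of the state each prescribe the value of the same scalar.
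- Under a unimodality condition satisfied by the test problem in [1], we prove that stationary points exist and converge at minimax rates.
- For ground truths near 1 and nondegenerate interior critical points, we show that unimodality is also necessary, apart from a nowhere dense set of $C^4$ ground truths.

Section 2 derives the stationarity equation and summarizes the results. Section 3 gives examples, and Section 4 concludes. Appendix A contains the precise statements and proofs.

## 2. Method

### 2.1 BiLO for the Poisson Equation

Fix $f\in C^\infty[0,1]$, and write $\|\cdot\|$ for the supremum norm. For a positive continuous $D$, let $u_D$ solve

$$-(Du')'=f,\qquad u(0)=u(1)=0. \tag{1}$$

A *ground truth* $D_*$ is a positive continuous function equal to 1 at both endpoints. A subscript $*$ denotes evaluation at $D_*$. The data are $\hat u=u_*+e$, and they are *exact* if $e=0$. As in [1, §3.3], the objective is

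$$J_\lambda(D)=\int_0^1(u_D-\hat u)^2+\lambda\int_0^1(D')^2,\qquad \lambda>0 .$$

It is defined on $\mathcal A=\{D\in H^1(0,1):D>0,\ D(0)=D(1)=1\}$. Let $\mathcal A_M$ be the subset where $1/M\le D\le M$.

BiLO uses a function $U(x,z)$ that vanishes at $x=0,1$. With the total derivative $\mathsf D=\partial_x+D'(x)\partial_z$, its augmented residual is

$$\mathcal R(x,z)=-\mathsf D(z\,\mathsf DU)-f .$$

The lower level requires $\mathcal R=\partial_z\mathcal R=0$ on the graph $z=D(x)$. The upper level replaces $u_D$ by $U(x,D(x))$ in $J_\lambda$ and differentiates with $U$ held fixed [1, §2.4].

For smooth $U$ and $D$, the chain rule shows that $\mathcal R(x,D(x)+s)$ is the residual of $x\mapsto U(x,D(x)+s)$ in (1) with coefficient $D+s$. The lower-level conditions are therefore equivalent to

$$U(x,D(x))=u_D(x),\qquad U_z(x,D(x))=w_D(x):=\partial_su_{D+s}(x)\big|_{s=0}.$$

They can always be met, by $U=u_D+(z-D)w_D$. Half the upper-level derivative in a direction $\psi\in H_0^1$ is then

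$$\langle G_\lambda(D),\psi\rangle=\int_0^1w_D(u_D-\hat u)\psi+\lambda\int_0^1D'\psi'. \tag{2}$$

Thus BiLO replaces the Jacobian of $D\mapsto u_D$ by multiplication by its row sum $w_D$.

We call $D\in\mathcal A$ a **stationary point** if $G_\lambda(D)=0$, that is, if

$$\lambda D''=w_D(u_D-\hat u). \tag{3}$$

This condition does not involve the learning rates or the residual-gradient weight. We measure $G_\lambda$ in the norm $\|G\|_{-1}=\sup\{\langle G,\psi\rangle:\|\psi'\|_{L^2}\le1\}$. BiLO is **consistent at $D_*$** if, for exact data, it has stationary points $D_\lambda$ with $\|D_\lambda-D_*\|\to0$ as $\lambda\to0$.

### 2.2 Flux Identities

The flux $\sigma_D=Du_D'$ is determined by $\sigma_D'=-f$ and $\int\sigma_D/D=0$. Differentiating (1) along $D+s$ gives

$$w_D'=\frac{m_D}{D}-\frac{\sigma_D}{D^2},\qquad m_D=\frac{\int\sigma_D/D^2}{\int1/D},\qquad w_D(0)=w_D(1)=0. \tag{4}$$

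Consequently $m_D$ and the $C^1$ functions $\sigma_D,u_D,w_D$ depend smoothly on $D\in C[0,1]$. They are bounded and Lipschitz in $D$ on each range $1/M\le D\le M$.

The difference $\gamma=\sigma_D-\sigma_*$ is a constant, and $v=u_D-u_*$ satisfies

$$Dv'=\gamma-u_*'(D-D_*),\qquad v(0)=v(1)=0. \tag{5}$$

### 2.3 Theoretical Analysis

A zero $x_0\in(0,1)$ of $u_*'$ is a **ridge for $D$** if $f(x_0)w_D(x_0)<0$. For $D=D_*=1$ we have $w_D=-u_*$, so the ridges are the nondegenerate local maxima of $|u_*|$.

The following heuristic explains their role. For exact data and $D\approx D_*$, equation (3) suggests $v\approx\lambda D_*''/w_D$. Evaluating (5) at $x_0$ then gives $\gamma\approx\lambda\Lambda(D;x_0)$, where

$$\Lambda(D;x_0)=\frac{D_*(x_0)D_*'''(x_0)}{w_D(x_0)}-\frac{m_D\,D_*''(x_0)}{w_D(x_0)^2}. \tag{6}$$

There is only one constant $\gamma$, so two ridges overdetermine it. A thin layer in $D$ could in principle invalidate this calculation. Proposition 1 proves that at a ridge it cannot.

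The results are as follows.

- **Nonexistence (Theorem 1).** In the example of Section 3.2, $\|G_\lambda(D)\|_{-1}>\lambda^2$ throughout $\mathcal A_M$ for all $\lambda\le\lambda_0$, where $\lambda_0$ depends on $M$ and $D_*$.
- **Error floor (Theorem 2).** Let $D_*\in C^4$ have two ridges with different values of $\Lambda$, and let the data be exact. Then every stationary point has error at least $c>0$, with $c$ independent of $\lambda$.
- **Optimal recovery (Theorem 3 and Corollary 1).** Assume that

  $$u_*'\text{ has exactly one zero }x_0\text{ in }[0,1],\qquad f(x_0)w_*(x)\le-\kappa x(1-x)\text{ for some }\kappa>0. \tag{U}$$

  Then BiLO is consistent. If $D_*\in W^{j,\infty}$, $j\in\{1,2\}$, and $\|e\|\le\delta$, it has stationary points with error $O(\delta^{j/(j+2)})$. This order is minimax.
- **Dichotomy (Corollary 2).** Suppose that the state for $D\equiv1$ has only nondegenerate interior critical points. For $D_*$ near 1, BiLO is consistent if there is one such point, and generically inconsistent if there are more.

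### 2.4 Difference between BiLO and the Adjoint Method

The exact gradient has no such obstruction. Let $e=0$ and $D_*\in\mathcal A$, with $1/M<D_*<M$, and suppose that $u_*'$ has finitely many zeros.

A minimizer $D_\lambda$ of $J_\lambda$ over $\mathcal A_M$ exists and satisfies $J_\lambda(D_\lambda)\le\lambda\int(D_*')^2$. Hence these minimizers are bounded in $H^1$, and every uniform limit point $D$ as $\lambda\to0$ has $u_D=u_*$. By (5), $\gamma=u_*'(D-D_*)$. Evaluating at a zero of $u_*'$ gives $\gamma=0$, and then $D=D_*$.

So $D_\lambda\to D_*$ uniformly. For small $\lambda$ the bounds on $D$ are inactive, and the exact gradient vanishes at $D_\lambda$.

## 3. Examples

### 3.1 Poisson Equation with One Hump

The test problem in [1, §3.3] has $f=\pi^2\sin\pi x$ and $D_*=1+\frac12\min(x,1-x)$. By symmetry,

$$\sigma_*=\pi\cos\pi x,\qquad m_*=0,\qquad w_*(x)=-\int_0^x\sigma_*/D_*^2 .$$

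Condition (U) holds. Corollary 1 gives stationary points with error $O(\delta^{1/3})$ for $\lambda=\delta^{4/3}$. This agrees qualitatively with the good reconstructions reported in [1].

### 3.2 Poisson Equation with Three Humps

For any $\tau>0$, take

$$f=9\pi^2\sin3\pi x,\qquad D_*=1+\tau\,(4\sin^2\pi x+\sin^22\pi x). \tag{7}$$

Both functions are even about $1/2$, so $\sigma_*=3\pi\cos3\pi x$. Also $D_*''=16\pi^2\tau\cos\pi x\cos3\pi x$. At the critical points of $u_*$ we have:

| $x_0$ | $1/6$ | $1/2$ | $5/6$ |
|---|---|---|---|
| sign of $f$ | $+$ | $-$ | $+$ |
| $D_*''$ | $0$ | $0$ | $0$ |
| $D_*'''$ | $-24\sqrt3\pi^3\tau$ | $0$ | $24\sqrt3\pi^3\tau$ |

Theorem 1 shows that BiLO has no stationary point in $\mathcal A_M$ for small $\lambda$. In particular, at the minimizer $D_\lambda$ of Section 2.4 the exact gradient is zero and the BiLO gradient is not, although the lower-level error is zero.

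### 3.3 Inexact Training and Finite Networks

Fix (7), $M$ and $\lambda\le\lambda_0$.

Suppose the lower level returns $u_D$ and $w_D$ with $L^2$ errors at most $\epsilon\le1$. Then (2) changes by at most $C\epsilon$ in $\|\cdot\|_{-1}$. For $\epsilon\le\lambda^2/(2C)$, the computed gradient still exceeds $\lambda^2/2$ throughout $\mathcal A_M$.

A finite network for $D$ requires only that $G_\lambda(D)$ vanish on its tangent space, so it may have stationary weights. These cannot remain bounded under refinement. Indeed, suppose that $D_n\in\mathcal A_M$ is bounded in $H^1$, and that $G_\lambda(D_n)$ vanishes on subspaces $T_n\subset H_0^1$ with $\operatorname{dist}(\psi,T_n)\to0$ for every $\psi\in H_0^1$. Passing to a weak limit in (2) gives a stationary point in $\mathcal A_M$, contrary to Theorem 1.

## 4. Conclusion

The auxiliary variable supplies the response to one perturbation of the coefficient, a constant shift. In the 1D Poisson problem this suffices for optimal recovery under (U). With several critical points, it can leave BiLO without any stationary point of bounded contrast. A general consistency theorem for unknown functions therefore requires additional hypotheses or a different scheme.

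Our results concern stationary points of the continuum scheme in one dimension. We do not compute the threshold $\lambda_0$, analyze a fixed finite network, or prove that training reaches the stationary points of Theorem 3. Higher dimensions and the total variation penalty remain open.

## Appendix A. Theoretical Analysis

Throughout, $\ell=\lambda^{1/4}$. Constants $c,C>0$ may change between lines and are independent of $\lambda$ and $D$.

Replacing $(f,e)$ by $(-f,-e)$ changes the signs of $u_D,w_D,m_D,\gamma,\Lambda$ and leaves $G_\lambda$ unchanged. At any one ridge we may therefore assume $f(x_0)>0$.

### A.1 Solvability at a Ridge

**Setup.** On the scale $\ell$, the stationarity equation near a ridge resembles $Y'''+tY+\Gamma=0$. The next lemma shows that this equation has no nonzero solution $(Y,\Gamma)$ of moderate growth, even if its lower-order terms are multiplied by a rough positive coefficient.

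**Lemma 1 (Weighted estimate).** For each $K\ge1$ there are $\nu\in(0,1]$ and $C$ with the following property. Let $L\ge2$, and assume on $[-L,L]$ that

1. $A\in L^\infty$, $P\in W^{1,\infty}$, $B\in W^{2,\infty}$, $B(0)=0$, and $1/K\le A,P,B'\le K$;
2. $(1+|t|)|P'|+|B''|\le\nu$;
3. $Y\in W^{3,\infty}$ and $\Gamma\in\mathbb R$ satisfy $(PY'')'+A(\Gamma+BY)=R$.

Put $\varphi(t)=e^{-\nu\sqrt{1+t^2}}$ and $N_L=\max_{t=\pm L}(\Gamma^2+Y^2+Y'^2+Y''^2)$. Then

$$\Gamma^2+\int\varphi Y^2\le C\int\varphi R^2+CLe^{-\nu L}N_L. \tag{8}$$

*Proof.* Set $Z=\Gamma+BY$ and $\mathcal E=\int\varphi(Y'^2+Z^2)$. Constants in this proof depend only on $K$. Note that $|\varphi'|,|\varphi''|\le\nu\varphi$.

On $[-1,1]$ we have $|Y-Y(0)|\le C\mathcal E^{1/2}$, and hence $\|\Gamma+BY(0)\|_{L^2(-1,1)}\le C\mathcal E^{1/2}$. Since $B'\ge1/K$, this bounds both $|Y(0)|$ and $|\Gamma|$ by $C\mathcal E^{1/2}$. For $|t|\ge1$ we have $|Y|\le K(|Z|+|\Gamma|)/|t|$. Therefore

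$$\Gamma^2+\int\varphi Y^2\le C\mathcal E. \tag{9}$$

Next, partition $[-L,L]$ into intervals $I$ of length between 1 and 2. The mean value theorem, applied to $Y'$ between suitable points in the outer thirds of $I$, gives a point where $|Y''|\le C\|Y'\|_{L^2(I)}$. Integrating $(PY'')'=R-AZ$ from that point bounds $Y''$ on $I$. Since $\varphi$ varies by a bounded factor on $I$, summation gives

$$\int\varphi Y''^2\le C\Big(\mathcal E+\int\varphi R^2\Big). \tag{10}$$

Using $Z'=B'Y+BY'$, direct differentiation verifies the identity

$$\varphi Z(PY'')'=S'+\tfrac32\varphi PB'Y'^2+T,$$

where

$$\begin{aligned}
S&=\varphi PY''Z-\varphi PB'YY'-\tfrac12\varphi PBY'^2+\tfrac12\varphi'PY'Z,\\
T&=\tfrac12\varphi P'BY'^2+(\varphi PB')'YY'-\tfrac12\varphi'PB'YY'-\varphi'PY''Z-\tfrac12(\varphi'PY')'Z .
\end{aligned}$$

Assumptions 1 and 2 give

$$|T|\le C\nu\varphi\,(Y^2+Y'^2+Y''^2+Z^2),\qquad |S(\pm L)|\le CLe^{-\nu L}N_L .$$

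Multiply the equation by $\varphi Z$, integrate, and apply (9) and (10):

$$K^{-2}\mathcal E\le C\nu\Big(\mathcal E+\int\varphi R^2\Big)+\mathcal E^{1/2}\Big(\int\varphi R^2\Big)^{1/2}+CLe^{-\nu L}N_L .$$

Choose $\nu$ small and absorb the terms containing $\mathcal E$. Then (9) gives (8). ∎

**Proposition 1 (Solvability condition).** Assume that $D_*\in C^4$, the data are exact, and $u_*'(x_0)=0$ with $x_0\in(0,1)$. Given $M>1$ and $\kappa>0$, there are $\lambda_0,C>0$ such that

$$|\gamma-\lambda\Lambda(D;x_0)|\le C\lambda^{5/4}$$

whenever $\lambda\le\lambda_0$, $D\in\mathcal A_M$, $f(x_0)w_D(x_0)\le-\kappa$ and $\|G_\lambda(D)\|_{-1}\le\lambda^2$.

*Proof.* Assume $f(x_0)>0$ and write $w=w_D$. Let $\tilde D$ solve $\lambda\tilde D''=wv$ with boundary values 1. Put $r=D-\tilde D$ and $h=\tilde D-D_*$.

By (2), $\langle G_\lambda(D),\psi\rangle=\lambda\int r'\psi'$, so $\|r\|\le\|r'\|_{L^2}\le\lambda$. Moreover $h\in C^3$, $\|h\|\le C$ and $\|h'\|+\|h''\|\le C/\lambda$.

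Set

$$a=1/D,\qquad b=-u_*',\qquad p=-1/w,\qquad q=(D_*''/w)'.$$

We have $b'(x_0)=f(x_0)/D_*(x_0)>0$, and $w$ is uniformly Lipschitz. Thus there are $K$ and $\rho$, independent of $D$, such that on $|x-x_0|\le\rho$,

$$1/K\le a,p,b'\le K,\qquad |p'|,|b''|,|q|\le K.$$

On this interval $v=-\lambda ph''+\lambda D_*''/w$. Substituting into (5) gives, for any constant $\Lambda$,

$$\lambda(ph'')'+a(\gamma-\lambda\Lambda+bh)=\lambda a(Dq-\Lambda)-abr .$$

Write $x=x_0+\ell t$ and $L=\rho/\ell$, and define

$$Y=h,\quad A=a,\quad P=p,\quad B=b/\ell,\quad \Gamma=(\gamma-\lambda\Lambda)/\ell .$$

This is the equation of Lemma 1, with

$$|R|\le C\ell^3|Dq-\Lambda|+C\ell^4|t|. \tag{11}$$

Also $(1+|t|)|P'|+|B''|\le K(\rho+2\ell)$, so assumption 2 holds after decreasing $\rho$ and $\lambda_0$. For bounded $\Lambda$ we have $N_L\le C\ell^{-6}$, so the last term in (8) is at most $C\ell^8$.

First take $\Lambda=0$. Then (8) and (11) give

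$$|\gamma|\le C\ell^4,\qquad \int\varphi Y^2\le C\ell^6 .$$

Now take $\Lambda=\Lambda(D;x_0)$. By (4),

$$Dq=\frac{DD_*'''}{w}-\frac{D_*''}{w^2}\Big(m_D-\frac{\sigma_*+\gamma}{D}\Big).$$

Here $|\sigma_*+\gamma|\le C\ell(1+|t|)$ and $|D-D_*(x_0)|\le|Y|+C\ell(1+|t|)$. The functions $w,D_*'',D_*'''$ are Lipschitz. Comparing with (6), we obtain

$$|Dq-\Lambda|\le C|Y|+C\ell(1+|t|).$$

Hence $\int\varphi R^2\le C\ell^8$. A second application of (8) gives $|\Gamma|\le C\ell^4$, which is the claim. ∎

### A.2 Nonexistence

**Setup.** We now allow $D$ anywhere in $\mathcal A_M$. Which critical points are ridges depends on $D$, but in example (7) at least two are ridges in the limit.

**Theorem 1 (No stationary point).** Assume that $f$ and $D_*$ are given by (7) and that the data are exact. For every $\tau>0$ and $M>1$ there is $\lambda_0>0$ such that

$$\|G_\lambda(D)\|_{-1}>\lambda^2\qquad\text{for all }0<\lambda\le\lambda_0\text{ and all }D\in\mathcal A_M .$$

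*Proof.* Suppose that $\lambda_n\to0$, $D_n\in\mathcal A_M$ and $\|G_{\lambda_n}(D_n)\|_{-1}\le\lambda_n^2$. A subscript $n$ denotes evaluation at $D_n$.

The reflection $x\mapsto1-x$ preserves the problem and reverses the sign of $m_D$, so we may assume $m_n\ge0$. Along a subsequence, $w_n\to w$ and $v_n\to v$ uniformly, $\gamma_n\to\gamma$, and $1/D_n\to\bar a$ weak-$*$ with $1/M\le\bar a\le M$.

For $\psi\in C_c^\infty(0,1)$,

$$\int w_nv_n\psi=\langle G_{\lambda_n}(D_n),\psi\rangle+\lambda_n\int D_n\psi''\longrightarrow0 .$$

Hence $wv=0$.

We first show that $\gamma=0$. Put $\sigma=\sigma_*+\gamma$. Since $\int\sigma\bar a=0$ and $\sigma$ is not constant, $\sigma$ takes both signs. Let $I$ be any component of $\{\sigma<0\}$.

By (4) and $m_n\ge0$, we have $w_n'\ge M^{-2}|\sigma_n|$ on each compact subinterval of $I$ for large $n$. Thus $w$ is strictly increasing on $\bar I$. It vanishes at most once there, so $v=0$ on $I$.

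It follows that $u_*'=\sigma\bar a$ almost everywhere on $I$, and so $|u_*'|\le M|\sigma|$ on $\bar I$. At least one endpoint of $I$ is a zero of $\sigma$. There $u_*'=0$ and hence $\sigma_*=0$, which proves $\gamma=0$.

The components of $\{\sigma<0\}$ are therefore $(1/6,1/2)$ and $(5/6,1]$. Strict monotonicity gives

$$w(1/6)<w(1/2),\qquad w(5/6)<w(1)=0 .$$

We now use the table in Section 3.2. Proposition 1 applies at $5/6$ for large $n$ and yields

$$\lim_n\frac{\gamma_n}{\lambda_n}=\frac{D_*D_*'''}{w}(5/6)<0 .$$

If $w(1/6)<0$, it also applies at $1/6$, and shows that the same limit is positive. Otherwise $w(1/2)>0$, so it applies at $1/2$, and shows that the limit is zero. Both cases are contradictory. ∎

### A.3 Error Floor

**Theorem 2 (Lower bound for every regularization weight).** Assume that

1. $D_*\in C^4$ and the data are exact;
2. $x_1$ and $x_2$ are ridges for $D_*$;
3. $\Lambda(D_*;x_1)\ne\Lambda(D_*;x_2)$.

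Then there is $c>0$ such that, for every $\lambda>0$, every stationary point satisfies $\|D-D_*\|\ge c$.

*Proof.* By Section 2.2, there are $\eta,\kappa>0$ and $M>1$ such that every $D\in\mathcal A$ with $\|D-D_*\|\le\eta$ lies in $\mathcal A_M$ and satisfies

$$f(x_i)w_D(x_i)\le-\kappa\quad(i=1,2),\qquad |\Lambda(D;x_1)-\Lambda(D;x_2)|\ge\kappa .$$

If such a $D$ is stationary and $\lambda$ is small, Proposition 1 at both points gives $\kappa\lambda\le C\lambda^{5/4}$. So a stationary point in this ball requires $\lambda\ge\lambda_1$ for some fixed $\lambda_1>0$.

For these $\lambda$, equation (3) gives

$$\|D-1\|\le\|D''\|\le C\lambda_1^{-1}\|D-D_*\| .$$

Thus $\|D_*-1\|\le(1+C/\lambda_1)\|D-D_*\|$. Assumption 3 excludes $D_*\equiv1$, and the claim follows. ∎

### A.4 Consistency

**Setup.** Under (U), $f(x_0)$ has the sign of $\int f=\sigma_*(0)-\sigma_*(1)$, and we take it positive. Then

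$$b:=-u_*'=(x-x_0)\beta,\qquad \beta(x)=\frac1{D_*(x)}\int_0^1f\big(x_0+\xi(x-x_0)\big)\,d\xi>0 .$$

The pair $(x_0,\beta)$ depends continuously on $D_*\in C[0,1]$. Since $w_D$ vanishes at the endpoints,

$$|w_D-w_*|\le2x(1-x)\|w_D'-w_*'\|. \tag{12}$$

In particular, (U) is an open condition, with a locally uniform $\kappa$.

**Lemma 2 (Linear estimate).** Assume that

1. $b=(x-x_0)\beta$, with $(x_0,\beta)$ in a fixed compact subset of $(0,1)\times C([0,1];(0,\infty))$;
2. $a$ is measurable and $1/K\le a\le K$;
3. $\omega$ is $K$-Lipschitz, $\omega(0)=\omega(1)=0$, and $\omega\ge x(1-x)/K$.

There are $\lambda_0,C>0$, depending only on $K$ and the compact set, with the following property. Let $\lambda\le\lambda_0$, $k,r\in L^\infty$ and $\gamma\in\mathbb R$. If $h\in W^{2,\infty}$ and $v\in W^{1,\infty}$ vanish at both endpoints and solve

$$\lambda h''=-\omega v+\lambda k,\qquad v'=a\big(\gamma+b(h+r)\big), \tag{13}$$

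then

$$\|h\|+|\gamma|/\ell\le C(\ell^2\|k\|+\|r\|).$$

*Proof.* Otherwise there is a sequence of solutions with

$$\lambda\to0,\qquad \|h\|+|\gamma|/\ell=1,\qquad \ell^2\|k\|+\|r\|\to0 .$$

We suppress the index and pass to subsequences freely. In particular, $(x_0,\beta)$ converges.

For a center $\bar x$, a scale $s\le C\ell$ and an amplitude $\mu>0$, put $Y(t)=h(\bar x+st)$ and $V(t)=v(\bar x+st)/(s\mu)$. Then

$$Y''=-\Omega V+o(1),\qquad V'=a\Big(\frac\gamma\mu+\frac b\mu\,(Y+o(1))\Big),\qquad \Omega=\frac{s^3\mu\,\omega}{\lambda}.$$

In each of the three cases below, $\Omega$, $b/\mu$ and $\gamma/\mu$ converge locally uniformly, and $a$ converges weak-$*$ to some $A$ with $1/K\le A\le K$. Hence $V'$ is locally bounded.

The function $V$ is also locally bounded. In Case 2 this follows from $V(0)=0$. In the other cases $\Omega$ is bounded below, so a large $V$ would make $Y''$ large and of one sign on $[-1,1]$, contrary to $|Y|\le1$.

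Thus $Y$ converges in $C^1_{\rm loc}$ and $V$ converges locally uniformly, to a solution of the limiting system with $|Y|\le1$. We show that this limit has $Y=0$.

*Case 1: the ridge.* Take $\bar x=x_0$ and $s=\mu=\ell$. The limit satisfies

$$(Y''/\omega_0)'+A(\Gamma+\beta_0tY)=0\quad\text{on }\mathbb R,$$

where $\omega_0,\beta_0>0$ are constants and $\Gamma=\lim\gamma/\ell$. Since $Y$ is bounded, $Y'$ and $Y''$ grow at most polynomially. Lemma 1 with $L\to\infty$ gives $Y=0$ and $\Gamma=0$.

*Case 2: an endpoint.* By reflection it suffices to take $\bar x=0$, $s=\ell$ and $\mu=1$. With $W=-V$, the limit satisfies on $[0,\infty)$

$$Y''=\Omega W,\qquad W'=b_0AY,\qquad Y(0)=W(0)=0,$$

where $\Omega\ge0$ and $b_0=\lim|b(0)|>0$. Suppose $Y'(0)>0$. As long as $Y$ stays positive, $W\ge0$ and $Y$ is convex. Hence $Y(t)\ge Y'(0)t$ for all $t$, contradicting boundedness. Changing signs excludes $Y'(0)<0$. Uniqueness for the initial value problem now gives $Y=0$.

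*Case 3: a regular point.* Suppose that $d=\operatorname{dist}(\bar x,\{0,x_0,1\})$ satisfies $d/\ell\to\infty$. Take $\mu=|b(\bar x)|$ and $s^3=\lambda/(\mu\,\omega(\bar x))$.

Each of $\mu$, $\omega(\bar x)$ and $\mu\,\omega(\bar x)$ is at least $cd$. Therefore $s\le C\ell$ and $s/d\le C(\ell/d)^{4/3}\to0$. It follows that $\Omega\to1$, $b/\mu\to\pm1$ and $\gamma/\mu\to0$. The limit solves $Y'''=\mp AY$ on $\mathbb R$.

By interpolation, $Y'$ and $Y''$ are bounded. The bounded function $Q=YY''-\frac12Y'^2$ has $Q'=\mp AY^2$, so $Y\in L^2(\mathbb R)$. The equation then gives $Y\in H^3(\mathbb R)$, so $Q\to0$ at both infinities. Hence $\int AY^2=0$ and $Y=0$.

To conclude, Case 1 gives $\gamma/\ell\to0$, so $\|h\|\to1$. Choose points where $|h|$ is maximal. If they stay within $O(\ell)$ of $\{0,x_0,1\}$ along a subsequence, Case 1 or Case 2 gives a contradiction. Otherwise Case 3 does. ∎

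**Theorem 3 (Existence and error bound).** Assume that $\mathcal K\subset C[0,1]$ is a compact set of ground truths satisfying (U). There are $\eta,\lambda_0,C>0$ with the following property. Let $D_*\in\mathcal K$, $\lambda\le\lambda_0$ and $e\in L^\infty$. For any $E\in W^{2,\infty}$ with $E(0)=E(1)=1$, put

$$\Delta=\|E-D_*\|+\lambda^{1/2}\|E''\|+\lambda^{-1/2}\|e\|.$$

- (a) Every stationary point with $\|D-D_*\|\le\eta$ satisfies $\|D-D_*\|\le C\Delta$.
- (b) If $C\Delta\le\eta$, such a stationary point exists.

In particular, BiLO is consistent at every $D_*$ satisfying (U).

*Proof.* Let $\mathcal B$ be the closed ball of radius $\eta$ about $D_*$ in $C[0,1]$. By (12) and compactness, we may choose $\eta$ and $K$ so that $a=1/\bar D$ and $\omega=-w_{\bar D}$ satisfy the hypotheses of Lemma 2 for all $D_*\in\mathcal K$ and $\bar D\in\mathcal B$.

For $\bar D\in\mathcal B$, consider the linear problem for $(D,v,\gamma)$,

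$$\lambda D''=w_{\bar D}(v-e),\qquad \bar Dv'=\gamma-u_*'(D-D_*), \tag{14}$$

with $D=1$ and $v=0$ at both endpoints. This is (13) with

$$h=D-E,\qquad r=E-D_*,\qquad k=\omega e/\lambda-E''.$$

So every solution satisfies $\|D-D_*\|\le C\Delta$. A stationary point in $\mathcal B$ solves (14) with $\bar D=D$, by (3) and (5). This proves (a).

For (b), shooting from $x=0$ reduces (14) to two linear equations for $(D'(0),\gamma)$. Lemma 2 shows that the homogeneous system has only the zero solution. Hence (14) has a unique solution, which depends continuously on $\bar D$.

For fixed $\lambda$, the map $\bar D\mapsto D$ has bounded image in $W^{2,\infty}$. It maps $\mathcal B$ into itself when $C\Delta\le\eta$. Schauder's theorem gives a fixed point. At this point $D(u_*+v)'=\sigma_*+\gamma$, so $u_*+v=u_D$, and (14) becomes (3).

For consistency, take $e=0$, choose $E$ arbitrarily close to $D_*$, and then let $\lambda\to0$. ∎

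**Corollary 1 (Minimax rates).** Assume in addition that $\mathcal K$ is bounded in $W^{j,\infty}$, with $j\in\{1,2\}$. For small $\delta$, $\|e\|\le\delta$ and $\lambda=\delta^{4/(j+2)}$, the stationary points of Theorem 3 exist and satisfy

$$\|D-D_*\|\le C\delta^{j/(j+2)}$$

uniformly over $\mathcal K$. If $\mathcal K$ contains a $W^{j,\infty}$ ball of ground truths, no reconstruction method has a better worst-case order.

*Proof.* For $j=2$, take $E=D_*$. For $j=1$, extend $D_*-1$ oddly across both endpoints, convolve with an even mollifier of width $\ell$, and add 1. This gives $\|E-D_*\|\le C\ell$ and $\|E''\|\le C/\ell$. In both cases $\Delta\le C(\ell^j+\delta/\ell^2)$, and $\ell^{j+2}=\delta$.

For the lower bound, let $D_*$ be the center of the ball. Put $D=D_*+s^j\chi((x-x_0)/s)$, where $\chi$ is a fixed small nonzero smooth bump. Then $D$ lies in the ball for small $s$.

Since $u_*'=O(|x-x_0|)$, integrating (5) after division by $D$ gives first $\gamma=O(s^{j+2})$ and then $\|u_D-u_*\|=O(s^{j+2})$. For $s=c\delta^{1/(j+2)}$, the data $u_*$ are compatible with both coefficients. These coefficients differ by $c'\delta^{j/(j+2)}$, so any reconstruction misses one of them by half that amount. ∎

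### A.5 Dichotomy

**Corollary 2.** Let $u_1$ be the state for $D\equiv1$. Assume that its critical points in $[0,1]$ are all interior and nondegenerate, and let $n$ be their number. There is $\eta>0$ such that, among ground truths with $\|D_*-1\|<\eta$:

- (a) if $n=1$, every $D_*$ satisfies (U), so BiLO is consistent;
- (b) if $n\ge2$, the error floor of Theorem 2 holds for an open dense subset of the $C^4$ ground truths.

*Proof.* For $D\equiv1$ we have $w_D=-u_1$. If $n=1$, then $u_1$ has the sign of $f(x_0)=-u_1''(x_0)$ and has nonzero slope at both endpoints. So (U) holds at $D_*\equiv1$, and by openness it holds nearby.

Let $n\ge2$. The function $u_1$ is strictly monotone from each endpoint to the nearest critical point. The first and last critical points thus satisfy $fu_1>0$, so they are ridges. They persist for $D_*$ near 1 as ridges $x_1(D_*)$ and $x_n(D_*)$, which depend smoothly on $D_*\in C[0,1]$.

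The function

$$\Phi(D_*)=\Lambda(D_*;x_1(D_*))-\Lambda(D_*;x_n(D_*))$$

is continuous on $C^4$. By Theorem 2, it remains to show that $\{\Phi\ne0\}$ is dense.

Fix $D_*$, and choose $\chi\in C_c^\infty(-1,1)$ equal to $t^3/6$ near zero. Put $\chi_s(x)=s^3\chi((x-x_1)/s)$. For small $s$, this function vanishes near $0$, $x_n$ and $1$. At $x_1$ its derivatives of orders $0,1,2$ vanish, and its third derivative is 1.

Along $D_*+\xi\chi_s$, the $\xi$-derivatives at zero of $x_1$, $x_n$, $m_*$ and $w_*\in C^1$ are $O(\|\chi_s\|)=O(s^3)$. Hence (6) gives

$$\frac{d}{d\xi}\Phi(D_*+\xi\chi_s)\Big|_{\xi=0}=\frac{D_*(x_1)}{w_*(x_1)}+O(s^3).$$

Fix $s$ small enough that this derivative is nonzero. Then $\Phi(D_*+\xi\chi_s)\ne0$ for all sufficiently small $\xi\ne0$, which proves density. ∎
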